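\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=30truemm,bottom=30truemm,left=25truemm,right=25truemm]{geometry}

\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}

\title{Inside and Outside Social Status with Many Groups:\\ Sharp Conditions for Uniqueness and Positive Spillovers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
{\small
We study Hamada's (2020) signaling model of group choice and effort with any number of groups. Agents put weight $\mu_I$ on status inside their group and weight $\mu_O$ on status outside it. We assume a smooth positive type density, single crossing across all choices, and D1 beliefs. With three or more groups, the equilibrium is unique for all costs if and only if the density is uniform, or it is non-increasing and $\mu_O\geq\mu_I$. The equilibrium is then globally stable. We also give the exact condition for two groups. We then settle Hamada's conjecture that rewarding effort in the top group raises effort in every lower group. Consider at least three groups, densities that fall by a factor of at most $\Lambda$, and stable equilibria in which every choice is used. The conjecture holds throughout this class if and only if $1-1/\Lambda\leq\mu_O/\mu_I\leq1$. When $\mu_O>\mu_I$, the spillover can alternate in sign from one group to the next, and in an example the reward lowers total effort.}
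\end{abstract}

\section{Introduction}

Colleges, firms and neighborhoods are ranked in many tiers. A student who moves up one tier looks better to the public, which sees only the name of her college. She looks worse relative to her classmates, who also see how hard she works. A policy aimed at one college changes who attends it, and so changes the reputational return to effort at the colleges next to it. We ask when such a system has a single equilibrium, and how a policy travels through it.

Our starting point is the two-group model of Hamada (2020). Proposition 1 of that paper states existence, uniqueness and stability of an equilibrium in which both groups contain working and idle agents. Its proof is not supplied in the arXiv version. Proposition 2 there shows that a small reduction in the cost of effort in the high group raises effort in both groups. The concluding section conjectures that, with more groups, an incentive at the top has a positive spillover on all lower groups.

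We treat both questions for $n$ groups, under a single crossing condition across all choices. First, we prove that an equilibrium exists, and we find the exact condition under which it is unique for all costs. For $n\geq3$ the condition is that the density is uniform, or that it is non-increasing and outside status matters at least as much as inside status. When the exact condition fails, suitable costs generate arbitrarily many stable equilibria. In particular, if inside status matters more, this happens with two groups and \emph{every} non-uniform density. Hamada's uniqueness statement therefore needs a restriction even when the density is decreasing. For an arbitrary density we give a bound on cost slopes, independent of $n$, that ensures uniqueness and global stability.

Second, we determine when the conjecture is true at stable equilibria in which all choices are used. For $n\geq3$ and the class of densities that fall by a factor of at most $\Lambda$, the ratio of the outside weight to the inside weight must lie in $[1-1/\Lambda,1]$, and this is sufficient. Under our bound on cost slopes, the conclusion extends to policy changes of any size that leave all choices in use. The stronger two-group conclusion, that no type stops working, holds in general only when the two weights are equal.

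Status payoffs take the honor-stigma form of B\'enabou and Tirole (2006, 2011). For one group and a binary action, uniqueness under a non-increasing density follows from a lemma of Jewitt (2004), and multiplicity under an increasing density is well known. Adriani and Sonderegger (2019) study how the distribution of peers affects the incentive to signal. The choice between local rank and group quality is studied by Frank (1985), Damiano, Li and Suen (2010) and Gola (2022). Sanesi, Bilancini and Boncinelli (2026) find spillovers between two status markets with three types. Rayo (2013) and Whitmeyer (2026) consider the design of ladders of signals, whereas our ladder and its costs are given. Deriving uniqueness and stability from a monotone payoff map is a standard method (Rosen (1965), Hofbauer and Sandholm (2009)). What we add to it is an identity, Lemma \ref{identity}, that extends Jewitt's lemma to many cutoffs and two audiences.

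Section 2 sets out the model and the results. Section 3 gives applications, and Section 4 concludes. Proofs are in the appendices.

\section{The Model}

There is a unit mass of agents. Each privately knows her type $\theta\in[0,1]$, which has distribution $F$, mean $\overline\theta$, and a positive, continuously differentiable density $f$. The timing is as follows.

\begin{description}
\item[Stage 1.] Each agent joins a group $g\in\{1,\dots,n\}$, where $n\geq2$. Everyone observes this choice.
\item[Stage 2.] She works ($a=1$) or stays idle ($a=0$). Only her own group observes this choice.
\end{description}

Groups have no capacity limits. As in Hamada (2020), the payoff is
\begin{equation}\label{payoff}
v(a,g)-d(a,g,\theta)-c(g,\theta)
+\mu_I\{\mathbb E[\theta|a,g]-\mathbb E[\theta|g]\}
+\mu_O\{\mathbb E[\theta|g]-\overline\theta\},
\end{equation}
where $v$ is a material benefit, $d$ is the cost of the action, $c$ is the cost of entry, and $\mu_I,\mu_O>0$. We write
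\[
\lambda\equiv\mu_O-\mu_I,\qquad N\equiv2n-1 .
\]
Call the pair $(g,a)$ \emph{option} $k=2g-1+a$, and let $u_k(\theta)=v(a,g)-d(a,g,\theta)-c(g,\theta)$. Throughout, the material payoffs $u_k$ are continuously differentiable and satisfy
\begin{equation}\tag{SC}
u_{k+1}'(\theta)>u_k'(\theta)\qquad\text{for all }\theta\in[0,1]\text{ and }k=1,\dots,N .
\end{equation}
Hamada imposes single crossing on $d$ and $c$ separately and restricts attention to cutoff equilibria. Condition (SC) also compares working in one group with idling in the next. It makes every equilibrium a cutoff equilibrium.

We measure types by their quantiles. Let $Q=F^{-1}$ and
\[
e_j(t)\equiv u_{j+1}(Q(t))-u_j(Q(t)),\qquad \sigma\equiv\min_{j,t}e_j'(t)>0 .
\]
Only the functions $e_1,\dots,e_N$ matter for behavior. Any $C^1$ functions with positive derivatives can arise in this way from costs that satisfy Hamada's assumptions.\footnote{Take $u_1(\theta)=2\theta$, which determines all $u_k$. Up to additive constants, set $v=0$, $c(g,\theta)=\theta-u_{2g-1}(\theta)$, $d(0,g,\theta)=-\theta$ and $d(1,g,\theta)=-\theta-u_{2g}(\theta)+u_{2g-1}(\theta)$.} So our counterexamples respect those assumptions.

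\subsection{Equilibrium Analysis}

Whatever the beliefs, (SC) implies that higher types choose higher options and that only finitely many types are indifferent. An outcome is thus a point of
\[
S\equiv\{s\in\mathbb R^N:0\leq s_1\leq\dots\leq s_N\leq1\},
\]
where quantiles in $(s_{k-1},s_k)$ choose option $k$, with $s_0=0$ and $s_{2n}=1$. The action cutoff of group $g$ is $s_{2g-1}$, and the cutoff between groups $g$ and $g+1$ is $s_{2g}$. We call $s$ \emph{interior} if all $2n$ options have positive mass. For $n=2$, an interior equilibrium is Hamada's partially separating equilibrium.

By an \emph{equilibrium} we mean the outcome of a perfect Bayesian equilibrium with the following D1 beliefs (Cho and Kreps (1987)). An unused option $k$ is attributed to the type that needs the least status to deviate to it. This type minimizes her equilibrium payoff minus $u_k$, and by (SC) she is the boundary type $Q(s_{k-1})=Q(s_k)$. The two options of an empty group are attributed to the same type, which also serves as the mean of that group. This restriction plays no role at an interior equilibrium.

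For $x\leq y$, the mean type between quantiles $x$ and $y$ is
\[
m(x,y)\equiv\int_0^1Q(x+w(y-x))\,dw .
\]
Since $m(x,x)=Q(x)$, this formula also covers unused options. Its partial derivatives are positive:
\begin{equation}\label{lr}
\begin{split}
\ell(x,y)&\equiv\frac{\partial m}{\partial x}=\int_0^1(1-w)\,Q'(x+w(y-x))\,dw,\\
r(x,y)&\equiv\frac{\partial m}{\partial y}=\int_0^1w\,Q'(x+w(y-x))\,dw .
\end{split}
\end{equation}
Write $m_k,\ell_k,r_k$ for the values of these functions at $(s_{k-1},s_k)$, and $M_g,L_g,R_g$ for their values at $(s_{2g-2},s_{2g})$. By \eqref{payoff}, option $k$ in group $g$ yields status $\mu_Im_k+\lambda M_g$, up to a common constant.

\subsubsection{Optimal action choice}

In group $g$, the status gain from working is
\[
G_{2g-1}(s)\equiv\mu_I(m_{2g}-m_{2g-1}),\qquad g=1,\dots,n .
\]
It rises when better types join the group at the top, and falls when its worst types leave.

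\subsubsection{Optimal group choice}

The status gain from idling in group $g+1$ rather than working in group $g$ is
\[
G_{2g}(s)\equiv\mu_I(m_{2g+1}-m_{2g})+\lambda(M_{g+1}-M_g),\qquad g=1,\dots,n-1 .
\]
Let $H_j(s)\equiv e_j(s_j)+G_j(s)$. This is the total gain of the agent at cutoff $j$ from moving from option $j$ to option $j+1$.

\begin{lemm}\label{vi}
A point $s\in S$ is an equilibrium if and only if $H(s)\cdot(t-s)\geq0$ for all $t\in S$. In particular, an interior $s$ is an equilibrium if and only if $H(s)=0$.
\end{lemm}
\begin{proof}
See Appendix A.
\end{proof}

Hence, for any slopes $\sigma_j>0$, a given interior $s$ is an equilibrium under the payoffs
\begin{equation}\label{linear}
e_j(t)=\sigma_j(t-s_j)-G_j(s).
\end{equation}

Let $J=DH$ be the Jacobian of $H$. Its diagonal entries are $J_{jj}=e_j'(s_j)+\partial G_j/\partial s_j$, where
\begin{equation}\label{diag}
\frac{\partial G_j}{\partial s_j}=
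\begin{cases}
\mu_I(\ell_{j+1}-r_j)&\text{if $j$ is odd},\\
\mu_I(\ell_{j+1}-r_j)+\lambda(L_{g+1}-R_g)&\text{if }j=2g .
\end{cases}
\end{equation}
Its off-diagonal entries vanish except for
\begin{equation}\label{offdiag}
\begin{aligned}
J_{k-1,k}&=\mu_Ir_k,& J_{k,k-1}&=-\mu_I\ell_k&&(2\leq k\leq N),\\
J_{2g-2,2g}&=\lambda R_g,& J_{2g,2g-2}&=-\lambda L_g&&(2\leq g\leq n-1).
\end{aligned}
\end{equation}
The second line links the two ends of a middle group. It is absent when $n=2$.

We call an interior equilibrium \emph{stable} if all principal minors of $J$ are positive, following Hicks (1939). For $n=2$ this holds exactly when the three diagonal entries are positive, which is the sign condition used in Hamada's comparative statics proofs. We call it \emph{strongly stable} if $z\cdot Jz>0$ for all $z\neq0$. This implies stability, since no principal submatrix can then have a non-positive real eigenvalue. Our positive results need only stability, and all our counterexamples are strongly stable.

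We also consider the adjustment process in which a cutoff falls when the agent at that cutoff prefers the higher option:
\begin{equation}\label{dyn}
\dot s=-A\,(H(s)+\nu),\qquad s\in S,\qquad \nu\cdot(t-s)\leq0\ \text{ for all }t\in S .
\end{equation}
Here $A$ is any positive diagonal matrix of speeds. The normal vector $\nu$ keeps the cutoffs ordered, and it is zero in the interior. This is a projected dynamic as in Dupuis and Nagurney (1993). Solutions are absolutely continuous paths that satisfy \eqref{dyn} almost everywhere.

The main tool for uniqueness is the following identity.

\begin{lemm}\label{identity}
Let $s$ be interior and $z\in\mathbb R^N$, and put $z_0=z_{2n}=0$. Let $h$ be the piecewise linear function through the points $(s_j,z_j)$, $0\leq j\leq2n$. Let $\bar h$ be the one through the points $(s_{2g},z_{2g})$, $0\leq g\leq n$. Then
\[
z\cdot DG(s)z=\frac{\mu_I}2\int_0^1Q''h^2\,dt+\frac{\mu_O-\mu_I}2\int_0^1Q''\bar h^2\,dt .
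\]
\end{lemm}
\begin{proof}
See Appendix A.
\end{proof}

Since $Q''=-f'(Q)/f(Q)^3$, both terms are non-negative when $f$ is non-increasing and $\mu_O\geq\mu_I$. For the general case, write $x^+=\max\{x,0\}$ and define
\[
\kappa\equiv\frac14\left[\max\{\mu_I,\mu_O\}\max_\theta\frac{(f'(\theta))^+}{f(\theta)^3}
+(\mu_I-\mu_O)^+\max_\theta\frac{(-f'(\theta))^+}{f(\theta)^3}\right].
\]
This number depends neither on the costs nor on $n$.

\begin{prop}[Existence, Uniqueness and Global Stability]\label{exist}\leavevmode
\begin{itemize}
\item[(i)] An equilibrium exists.
\item[(ii)] If $\sigma>\kappa$, the equilibrium is unique, and every solution of \eqref{dyn} converges to it at an exponential rate. If it is interior, it is also strongly stable.
\item[(iii)] Let $B=\mu_I+|\lambda|$. If there are $0=t_0<t_1<\dots<t_N=1$ with $e_j(t_{j-1})<-B$ and $e_j(t_j)>B$ for all $j$, then every equilibrium is interior.
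\end{itemize}
\end{prop}
\begin{proof}
See Appendix B.
\end{proof}

Interiority needs some condition like the one in (iii), because nobody chooses a prohibitively costly option. The next result says exactly when uniqueness needs no condition on costs beyond (SC).

\begin{prop}[Exact Condition for Uniqueness]\label{unique}
Fix $n\geq2$, $f$, $\mu_I$ and $\mu_O$. The following are equivalent.
\begin{itemize}
\item[(a)] The equilibrium is unique for all material payoffs satisfying (SC).
\item[(b)] The expressions in \eqref{diag} are non-negative on $S$ for all $j$.
\end{itemize}
If $n\geq3$, or if $n=2$ and $\mu_O\leq\mu_I$, they are also equivalent to:
\begin{itemize}
\item[(c)] Either $f$ is uniform, or $f$ is non-increasing and $\mu_O\geq\mu_I$.
\end{itemize}
Condition (c) implies (a) in all cases. If (b) fails, then for every integer $q\geq2$ there are material payoffs satisfying (SC) with at least $q$ strongly stable interior equilibria.
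\end{prop}
\begin{proof}
See Appendix B.
\end{proof}

To see why a decreasing density is not enough, take two groups and $\mu_I>\mu_O$. As the high group becomes more exclusive, the gap between the two group means widens. For a given personal reputation, a high group mean is a net burden, since $\lambda<0$. So each departure from the high group can make further departures more attractive. No belief refinement removes the resulting multiplicity, because all options are used.

\subsection{Comparative Statics}

First we reward effort in the top group, replacing $u_{2n}$ by $u_{2n}+\alpha$. A stable interior equilibrium moves differentiably with $\alpha$ by the implicit function theorem. Let
\[
E_g\equiv s_{2g}-s_{2g-1}
\]
be the mass of agents who work in group $g$. We read Hamada's conjecture as the statement that every $E_g$ rises. Proposition \ref{equal} treats the stronger reading that no type stops working.

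For $\Lambda\geq1$, let $\mathcal F_\Lambda$ be the set of positive $C^1$ densities with $f(\theta)\leq\Lambda f(\theta')$ whenever $\theta\leq\theta'$. Thus $\mathcal F_1$ consists of the non-decreasing densities, and each of our densities belongs to some $\mathcal F_\Lambda$.

\begin{prop}[Comparative Statics 1]\label{band}
Let $n\geq3$ and $\Lambda\geq1$.
\begin{itemize}
\item[(i)] Suppose that $f\in\mathcal F_\Lambda$ and
\begin{equation}\label{range}
1-\frac1\Lambda\leq\frac{\mu_O}{\mu_I}\leq1 .
\end{equation}
Then at every stable interior equilibrium, $dE_g/d\alpha>0$ for all $g$, and $ds_{2g}/d\alpha>0$ for all $g<n$.
\item[(ii)] Suppose that $\mu_O/\mu_I>1$. For every $f$ there are material payoffs with a unique equilibrium, which is interior and strongly stable, at which $dE_g/d\alpha$ has the sign of $(-1)^{n-1-g}$ for all $g<n$.
\item[(iii)] Suppose that $\mu_O/\mu_I<1-1/\Lambda$. There are a non-increasing $f\in\mathcal F_\Lambda$, material payoffs, and a strongly stable interior equilibrium at which $dE_{n-1}/d\alpha<0$.
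\end{itemize}
Hence the conjecture holds for all $f\in\mathcal F_\Lambda$, all material payoffs satisfying (SC) and all stable interior equilibria if and only if \eqref{range} holds.
\end{prop}
\begin{proof}
See Appendix C.
\end{proof}

In particular, the conjecture holds for all non-decreasing densities exactly when $\mu_O\leq\mu_I$, and for all densities exactly when $\mu_O=\mu_I$.

The reward deepens the stigma of idling in the top group, so its worst members move down. They become the best members of the next group, where they have two effects. They raise the honor of working, which is Hamada's channel. They also raise the group mean, and this matters to the agents at the \emph{bottom} of that group. If $\mu_O>\mu_I$, the higher mean attracts the best workers of the group below, which can reverse the spillover there. If $\mu_O<\mu_I$, the higher mean drives the bottom agents out, which passes the spillover on. But their exit also softens the stigma of idling in the group they leave. The lower bound in \eqref{range} ensures that the workers lost in this way are fewer than the newcomers.

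Next we consider a policy at an arbitrary cutoff $j$. We replace $e_j$ by $e_j-\beta_j$ and keep the other $e_i$ fixed. This amounts to a charge $\beta_j$ on all options above $j$, so that $\alpha=-\beta_N$.

\begin{prop}[Comparative Statics 2]\label{equal}\leavevmode
\begin{itemize}
\item[(i)] Suppose that $\mu_O=\mu_I$ or $n=2$. At every stable interior equilibrium, $ds_i/d\beta_j$ is positive for $i\geq j$ and has the sign of $(-1)^{j-i}$ for $i<j$. In particular, the reward $\alpha$ lowers every action cutoff and raises every group cutoff, so no type stops working.
\item[(ii)] Suppose that $\mu_O\neq\mu_I$ and $n\geq3$. Even with a uniform density, there are material payoffs with a unique, interior and strongly stable equilibrium at which a small reward makes a positive mass of types stop working.
\end{itemize}
\end{prop}
\begin{proof}
See Appendix C.
\end{proof}

The case $n=2$ of (i) is due to Hamada (2020, Propositions 2--4). Finally we turn to policy changes that are not small.

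\begin{prop}[Comparative Statics 3]\label{global}
Suppose that $\sigma>\kappa$. Raise $\alpha$, or one $\beta_j$, by any amount such that the equilibria before and after the change are both interior. Then the signs in Proposition \ref{band}(i) and Proposition \ref{equal}(i) hold for the resulting finite changes, under the respective hypotheses of those statements.
\end{prop}
\begin{proof}
See Appendix C.
\end{proof}

\section{Applications}

\subsection{Merit Awards at the Top College}

With two colleges, a small award for effort at the better one raises total effort at any stable interior equilibrium. With three colleges it can lower total effort. Let $f$ be uniform, $\mu_I=2$ and $\mu_O=3$. Use the payoffs \eqref{linear} with $s_j=j/6$ and slopes $(20,\frac1{20},26,\frac16,1)$. Then $H$ is affine, and
\[
J=\begin{pmatrix}
20&1&0&0&0\\
-1&\frac1{20}&1&\frac12&0\\
0&-1&26&1&0\\
0&-\frac12&-1&\frac16&1\\
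0&0&0&-1&1
\end{pmatrix},
\qquad
J\begin{pmatrix}1\\-20\\-1\\6\\-12\end{pmatrix}
=\begin{pmatrix}0\\0\\0\\0\\-18\end{pmatrix}.
\]
For $0\leq\alpha<1/7$, the point $s+\frac\alpha{18}(1,-20,-1,6,-12)$ is therefore an interior equilibrium. It is unique and globally stable, because $\kappa=0$. The masses of working students at the bottom, middle and top colleges change by $-21\alpha/18$, $7\alpha/18$ and $12\alpha/18$. Total effort falls by $\alpha/9$. The middle college has become more prestigious, and many students who worked at the bottom college now idle at the middle one.

\subsection{Taxing Conspicuous Consumption}

Let the groups be residential areas, and let $a=1$ be the purchase of a visible good. Hamada's two-area analysis recommends taxing this good in the richer area. Suppose that the income density is non-increasing and that the two status weights are equal. Then $\kappa=0$, and Proposition \ref{global} extends the advice to any number of areas and to any tax for which the equilibria before and after are interior. Purchases fall in every area, and nobody starts buying. If instead the address matters more than standing among neighbors, Proposition \ref{band}(ii) shows that the same tax can raise purchases two tiers below the top.

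\section{Conclusion}

The comparison between the two status weights plays no role in the signs of the two-group comparative statics. With more groups it determines whether a reward at the top is sure to raise effort everywhere. Together with the shape of the density, it also determines whether the equilibrium is unique for all costs.

Our results rely on (SC) and on the absence of capacity limits, and the comparative statics concern interior equilibria. Without (SC), groups may overlap in types, and Lemma \ref{identity} does not apply to such outcomes. We leave that case open.

\section*{Appendix A: Preliminary}

\begin{proof}[Proof of Lemma \ref{vi}]
Fix $s\in S$, and let $\rho_k$ be the status of option $k$ under the beliefs induced by $s$. Choosing a group and then an action optimally is the same as choosing an option optimally. By (SC), the optimal option is unique for all but finitely many types and is non-decreasing in the type. So optimal choices are described by a point $b(s)\in S$. Since they are optimal type by type, $b(s)$ maximizes
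\[
W(t)=\sum_{k=1}^{2n}\int_{t_{k-1}}^{t_k}\{u_k(Q(x))+\rho_k\}\,dx
\]
over $t\in S$, where $t_0=0$ and $t_{2n}=1$. We have $\partial W/\partial t_j=-e_j(t_j)-G_j(s)$. Thus $W$ is strictly concave, and $b(s)$ is its only maximizer. The point $s$ is an equilibrium if and only if $b(s)=s$. The stated inequality is the necessary and sufficient first-order condition for this.
\end{proof}

\begin{proof}[Proof of Lemma \ref{identity}]
By \eqref{lr}, the derivative of $m_k$ in the direction $z$ is
\[
\dot m_k=\ell_kz_{k-1}+r_kz_k=\frac1{s_k-s_{k-1}}\int_{s_{k-1}}^{s_k}Q'h\,dt .
\]
On this interval $h'=(z_k-z_{k-1})/(s_k-s_{k-1})$. Summing by parts, and then integrating by parts with $h(0)=h(1)=0$, we get
\[
\sum_{j=1}^Nz_j(\dot m_{j+1}-\dot m_j)
=-\sum_{k=1}^{2n}(z_k-z_{k-1})\dot m_k
=-\int_0^1Q'hh'\,dt=\frac12\int_0^1Q''h^2\,dt .
\]
The same calculation for the partition into groups gives
\[
\sum_{g=1}^{n-1}z_{2g}(\dot M_{g+1}-\dot M_g)=\frac12\int_0^1Q''\bar h^2\,dt .
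\]
Multiply the two equations by $\mu_I$ and $\lambda$ respectively, and add them.
\end{proof}

The last lemma describes how a shock at the top passes through each group.

\begin{lemm}\label{transmit}
Let $J$ be any $N\times N$ matrix with positive principal minors whose off-diagonal entries have the form \eqref{offdiag}, for some positive numbers $\ell_k,r_k,L_g,R_g$. Let $\Delta_j$ be its leading principal minor of order $j$. Put $D_g=J_{2g-1,2g-1}$ and, for $g\geq2$,
\[
p_g=\frac{\Delta_{2g-2}}{\Delta_{2g-3}}>0,\qquad T_g=p_gD_g+\mu_I^2\ell_{2g-1}r_{2g-1}>0 .
\]
Suppose that $Jz=(0,\dots,0,-\delta)^\top$ with $\delta>0$. Then
\begin{equation}\label{ends}
z_{2n-1}<0<z_{2n-2},\qquad z_1=-\frac{\mu_Ir_2}{D_1}z_2,
\end{equation}
and for $2\leq g\leq n-1$,
\begin{align}
T_gz_{2g-2}&=\left[\mu_I^2r_{2g-1}r_{2g}-\lambda R_gD_g\right]z_{2g},\label{down}\\
T_gz_{2g-1}&=-\mu_I\left[p_gr_{2g}+\lambda\ell_{2g-1}R_g\right]z_{2g},\label{action}\\
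T_g(z_{2g}-z_{2g-1})&=\left[p_g(D_g+\mu_Ir_{2g})+\mu_I\ell_{2g-1}(\mu_Ir_{2g-1}+\lambda R_g)\right]z_{2g}.\label{mass}
\end{align}
\end{lemm}
\begin{proof}
Cramer's rule gives $z_N=-\delta\Delta_{N-1}/\Delta_N<0$. The first row gives the formula for $z_1$.

Let $2\leq g\leq n$. Rows $1,\dots,2g-3$ are homogeneous and involve only $z_1,\dots,z_{2g-2}$. Use them to eliminate $z_1,\dots,z_{2g-3}$ from row $2g-2$. The coefficient of $z_{2g-2}$ becomes the Schur complement $p_g$, so
\[
p_gz_{2g-2}+\mu_Ir_{2g-1}z_{2g-1}=-\lambda R_gz_{2g},
\]
where the right side is zero if $g=n$. The case $g=n$ yields $z_{2n-2}>0$. For $g<n$, row $2g-1$ reads
\[
-\mu_I\ell_{2g-1}z_{2g-2}+D_gz_{2g-1}=-\mu_Ir_{2g}z_{2g}.
\]
These two equations have determinant $T_g$. Solving them gives \eqref{down} and \eqref{action}. Subtracting \eqref{action} from $T_gz_{2g}$ gives \eqref{mass}.
\end{proof}

\section*{Appendix B: Proof of Propositions 1 and 2}

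\begin{proof}[Proof of Proposition \ref{exist}]
(i) The map $b:S\to S$ in the proof of Lemma \ref{vi} is continuous by the maximum theorem. By Brouwer's theorem it has a fixed point.

(ii) In the notation of Lemma \ref{identity}, convexity of the square gives
\[
\int_0^1h^2\,dt\leq\sum_{k=1}^{2n}(s_k-s_{k-1})\frac{z_{k-1}^2+z_k^2}2
=\frac12\sum_{j=1}^N(s_{j+1}-s_{j-1})z_j^2\leq\frac{|z|^2}2 .
\]
The same bound holds for $\bar h$. Now use $Q''=-f'(Q)/f(Q)^3$ and $\mu_I+\lambda^+=\max\{\mu_I,\mu_O\}$. Lemma \ref{identity} gives $z\cdot DG(s)z\geq-\kappa|z|^2$, and hence
\begin{equation}\label{pd}
z\cdot J(s)z\geq(\sigma-\kappa)|z|^2 .
\end{equation}
This holds at interior $s$, and by continuity on all of $S$. It proves strong stability. Integrating along a segment, we obtain
\begin{equation}\label{mono}
(H(t)-H(s))\cdot(t-s)\geq(\sigma-\kappa)|t-s|^2\qquad(s,t\in S).
\end{equation}
If $s$ and $t$ are equilibria, the left side is non-positive by Lemma \ref{vi}. So $s=t$.

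Let $s^*$ be the equilibrium. Along a solution of \eqref{dyn}, put $V=(s-s^*)\cdot A^{-1}(s-s^*)$. We have $\nu\cdot(s-s^*)\geq0$ and $H(s^*)\cdot(s-s^*)\geq0$. So by \eqref{mono}, almost everywhere,
\[
\dot V=-2(H(s)+\nu)\cdot(s-s^*)\leq-2(\sigma-\kappa)|s-s^*|^2\leq-2(\sigma-\kappa)\Big(\min_jA_{jj}\Big)V .
\]
This gives exponential convergence.

(iii) All means lie in $[0,1]$, so $|G_j(s)|\leq B$. For any $s$, the zero of $e_j(\cdot)+G_j(s)$ thus lies in $(t_{j-1},t_j)$. These zeros form an interior point of $S$ at which the gradient of $W$ vanishes. Hence $b(s)$ is interior.
\end{proof}

\begin{proof}[Proof of Proposition \ref{unique}]
Condition (c) gives $\kappa=0$, so it implies (a) by Proposition \ref{exist}. The remaining claims follow from three steps. Write $\phi(x)=m(x,1)-m(0,x)$, so that $\phi'(x)=\ell(x,1)-r(0,x)$.

\medskip
\noindent\emph{Step 1: if (b) fails, there can be $q$ strongly stable interior equilibria.}
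By continuity, $\partial G_j/\partial s_j<0$ at some interior $s$ for some $j$. Take $K>\max_S\|DG\|$, where the norm is the operator norm. For $i\neq j$, set $e_i(t)=K(t-s_i)-G_i(s)$.

The equations $H_i=0$, $i\neq j$, hold at $s$. Their Jacobian in the variables other than the $j$th is $KI$ plus a submatrix of $DG$, so it is invertible. They therefore define a $C^1$ curve $\psi(t)$ of interior points, for $t$ near $s_j$, with $\psi_j(t)=t$ and $\psi(s_j)=s$. Moreover $\psi_i'(s_j)=O(1/K)$ for $i\neq j$. Put $\gamma(t)=-G_j(\psi(t))$. Then
\[
\gamma'(s_j)=-\frac{\partial G_j}{\partial s_j}(s)+O(1/K).
\]
Fix $K$ so large that this is positive.

Choose $t_1<\dots<t_q$ close enough to $s_j$ that $\gamma(t_1)<\dots<\gamma(t_q)$. Because these values increase strictly, there is a $C^1$ function $e_j$ on $[0,1]$ with positive derivative such that $e_j(t_i)=\gamma(t_i)$ and $e_j'(t_i)=K$ for $i=1,\dots,q$. Each $\psi(t_i)$ then solves $H=0$. Its Jacobian is $KI+DG$, so it is strongly stable. In particular, (a) implies (b).

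\medskip
\noindent\emph{Step 2: (b) implies (c) if $n\geq3$ or $\lambda\leq0$.}
Suppose first that $\lambda<0$, and let $x\in(0,1)$. At the point with $s_1=x$ and all later cutoffs equal to $1$, \eqref{diag} gives
\[
\partial G_1/\partial s_1=\mu_I\phi'(x).
\]
At the point with $s_1=s_2=s_3=x$ and all later cutoffs equal to $1$, we have $\ell_3=r_2=Q'(x)/2$, so
\[
\partial G_2/\partial s_2=\lambda\phi'(x).
\]
Both are non-negative by (b), so $\phi$ is a constant $\phi_0$. Multiplying the definition of $\phi$ by $x(1-x)$ gives
\[
x\overline\theta-\int_0^xQ\,dt=\phi_0\,x(1-x).
\]
Thus $Q$ is affine and $f$ is uniform.

Suppose next that $\lambda\geq0$ and that $f'>0$ somewhere. Then $Q'$ is strictly decreasing on some interval $[x,y]$ with $x<y$. For $x<t<y$, \eqref{lr} gives
\[
\ell(t,y)<Q'(t)/2<r(x,t).
\]
If $n\geq3$, taking $(s_2,s_3,s_4)=(x,t,y)$ makes $\partial G_3/\partial s_3$ negative. If $n=2$ and $\lambda=0$, taking $s=(x,t,y)$ makes $\partial G_2/\partial s_2$ negative. Either case contradicts (b).

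\medskip
\noindent\emph{Step 3: (b) implies (a) if $n=2$.}
Write $s=(y,x,w)$. The function $H_1$ depends only on $(y,x)$, and $H_3$ only on $(x,w)$. By (b) and \eqref{offdiag},
\begin{equation}\label{signs}
\partial_yH_1\geq\sigma,\qquad\partial_xH_1>0,\qquad\partial_wH_3\geq\sigma,\qquad\partial_xH_3<0 .
\end{equation}
So for each $x$ there is exactly one $y(x)\in[0,x]$ with $H_1(y(x),x)(y-y(x))\geq0$ for all $y\in[0,x]$. Define $w(x)\in[x,1]$ from $H_3$ in the same way. By Lemma \ref{vi}, every equilibrium has the form $(y(x),x,w(x))$.

The function $y(x)$ is Lipschitz. To see this, let $\pi_x$ be the projection onto $[0,x]$, and extend $H_1$ to all real $y$ as $H_1(\pi_xy,x)+\sigma(y-\pi_xy)$. The extension is Lipschitz in $(y,x)$ and increases in $y$ at rate at least $\sigma$. Its zero is therefore Lipschitz in $x$, and $y(x)$ is the projection of that zero. The same argument applies to $w(x)$.

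Under the beliefs induced by $(y(x),x,w(x))$, the gain of type $Q(x)$ from her best option in group $2$ over her best option in group $1$ is
\[
\Gamma(x)=H_2+\min\{H_1,0\}+\max\{H_3,0\}.
\]
This is Lipschitz on $[0,1]$. For $0<x<1$ it equals
\[
u_{k'}(Q(x))-u_k(Q(x))+\mu_I\{m(x,\overline x)-m(\underline x,x)\}+\lambda\phi(x),
\]
where
\[
(k,\underline x)=\begin{cases}(2,y(x))&\text{if }y(x)<x,\\(1,0)&\text{if }y(x)=x,\end{cases}
\qquad
(k',\overline x)=\begin{cases}(3,w(x))&\text{if }w(x)>x,\\(4,1)&\text{if }w(x)=x.\end{cases}
\]
Lipschitz functions that agree on a measurable set have equal derivatives almost everywhere on it. So we may differentiate separately in each of the four cases. By \eqref{signs}, $y'<0$ where $0<y(x)<x$, and $w'>0$ where $x<w(x)<1$. Also $y'=0$ almost everywhere on $\{y=0\}$, and $w'=0$ almost everywhere on $\{w=1\}$. In each case, then, $\underline x'\leq0\leq\overline x'$ almost everywhere. It follows that, almost everywhere,
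\[
\Gamma'(x)\geq\sigma+\mu_I\{\ell(x,\overline x)-r(\underline x,x)\}+\lambda\phi'(x)
=\sigma+\frac{\partial G_2}{\partial s_2}(\underline x,x,\overline x)\geq\sigma .
\]
So $\Gamma$ is strictly increasing. An equilibrium requires $\Gamma(x)\leq0$ if $x>0$, and $\Gamma(x)\geq0$ if $x<1$. At most one $x$ satisfies these conditions.
\end{proof}

\section*{Appendix C: Proof of Propositions 3, 4 and 5}

The reward $\alpha$ adds $\alpha$ to $H_N$ and leaves the other components unchanged. At a stable interior equilibrium, $z=ds/d\alpha$ therefore solves $Jz=(0,\dots,0,-1)^\top$, and Lemma \ref{transmit} applies. With $z_{2n}=0$, we have $dE_g/d\alpha=z_{2g}-z_{2g-1}$.

\begin{proof}[Proof of Proposition \ref{band}]
(i) Condition \eqref{range} says that $\lambda\leq0$ and $\mu_I+\lambda\Lambda\geq0$. Since $f\in\mathcal F_\Lambda$, we have $Q'(t')\leq\Lambda Q'(t)$ for $t\leq t'$. Group $g$ and option $2g-1$ have the same lower endpoint, and the group has the higher upper endpoint. So \eqref{lr} gives $R_g\leq\Lambda r_{2g-1}$. Hence, at every point of $S$,
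\begin{equation}\label{key}
\mu_Ir_{2g-1}+\lambda R_g\geq0 .
\end{equation}

By \eqref{ends}, $z_{2n-2}>0$. The bracket in \eqref{down} is positive because $\lambda\leq0$. Downward induction gives $z_{2g}>0$ for $1\leq g<n$. Then \eqref{mass} and \eqref{key} give $dE_g/d\alpha>0$ for $2\leq g\leq n-1$. For $g=1$ and $g=n$ the same inequality follows from \eqref{ends}.

(ii) Fix an interior $s$, and use the payoffs \eqref{linear} with all slopes equal to $K>\kappa$. By Proposition \ref{exist}, $s$ is the unique equilibrium and is strongly stable. As $K\to\infty$, we have $D_g\to\infty$, while $r_k$ and $R_g$ do not change. Since $\lambda>0$, every bracket in \eqref{down} is negative for large $K$. So $z_{2g}$ has the sign of $(-1)^{n-1-g}$. The bracket in \eqref{mass} is positive. Together with \eqref{ends}, this shows that $dE_g/d\alpha$ has the sign of $z_{2g}$ for all $g<n$.

(iii) Now $\lambda<0$, $\Lambda>1$ and $\mu_I+\lambda\Lambda<0$. Put $g=n-1$ and $j=2g-2\geq2$. For small $\varepsilon>0$, let $s_i=i/(2n)$ for $i\neq j+1$, and let $s_{j+1}=s_j+\varepsilon$. Choose $Q'$ to be $C^1$ and non-decreasing, with
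\[
Q'=\xi\ \text{ on }[0,s_{j+1}],\qquad Q'=\Lambda\xi\ \text{ on }[s_{j+1}+\varepsilon,1],
\]
where $\xi>0$ makes $Q'$ integrate to one. This defines a non-increasing density in $\mathcal F_\Lambda$. By \eqref{lr},
\[
r_j=\ell_{j+1}=r_{j+1}=R_{g-1}=\frac\xi2,\qquad \ell_{j+2}>\frac\xi2,\qquad L_g>\frac\xi2,
\]
and $R_g/\xi\to\Lambda/2$ as $\varepsilon\to0$. Fix $\varepsilon$ so small that $\mu_Ir_{2g-1}+\lambda R_g<0$.

Use the payoffs \eqref{linear} with $\sigma_{j+1}=1$. By \eqref{diag}, $D_g>0$. Choose $\eta>0$ so small that
\begin{equation}\label{eta}
\eta(D_g+\mu_Ir_{2g})+\mu_I\ell_{2g-1}(\mu_Ir_{2g-1}+\lambda R_g)<0 .
\end{equation}
Set $\sigma_j=\eta-\lambda(L_g-\xi/2)$. This is positive, and it makes $J_{jj}=\eta$. Give all other slopes a common value $K$.

Since $\ell_{j+1}=r_{j+1}$, the block of $(J+J^\top)/2$ on the indices $j,j+1$ is $\operatorname{diag}(\eta,D_g)$. The complementary block is $KI$ plus a fixed matrix, and the off-diagonal blocks are fixed. By the Schur complement criterion, $J+J^\top$ is positive definite for large $K$. So $s$ is strongly stable.

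The leading block of $J$ of order $j-1$ is also $KI$ plus a fixed matrix. Hence $p_g=\eta+O(1/K)$. By \eqref{eta}, the bracket in \eqref{mass} is negative for large $K$. As $z_{2g}=z_{2n-2}>0$, we conclude that $dE_{n-1}/d\alpha<0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{equal}]
(i) We have $ds_i/d\beta_j=(J^{-1})_{ij}$. If $\lambda=0$ or $n=2$, then $J$ is tridiagonal. Let $\Delta^k$ be its principal minor on the indices $k,\dots,N$, and put $\Delta_0=\Delta^{N+1}=1$. The cofactor formula gives
\[
(J^{-1})_{ij}=
\begin{cases}
\dfrac{\Delta_{i-1}\Delta^{j+1}}{\Delta_N}\displaystyle\prod_{k=i+1}^j(-\mu_Ir_k)&\text{if }i<j,\\[5mm]
\dfrac{\Delta_{j-1}\Delta^{i+1}}{\Delta_N}\displaystyle\prod_{k=j+1}^i(\mu_I\ell_k)&\text{if }i\geq j .
\end{cases}
\]
All the minors are positive, so the signs follow. The last claim is the case $j=N$ with $\alpha=-\beta_N$.

(ii) Let $f$ be uniform. Then $\kappa=0$, so any interior equilibrium is the unique equilibrium and is strongly stable. If $\lambda>0$, the construction for Proposition \ref{band}(ii) gives $z_{2n-4}<0$. The best workers of group $n-2$ then move to group $n-1$ and idle there.

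If $\lambda<0$, fix an interior $s$. Use \eqref{linear} with $\sigma_{2n-4}=-\lambda/4$ and all other slopes equal to $K$. All of $\ell_k,r_k,L_g,R_g$ equal $1/2$, so $p_{n-1}\to-\lambda/4$ as $K\to\infty$. The bracket in \eqref{action} for $g=n-1$ tends to $\lambda/8<0$. Hence $z_{2n-3}>0$ for large $K$, and the worst workers of group $n-1$ stop working.
\end{proof}

\begin{proof}[Proof of Proposition \ref{global}]
Let $s$ and $s'$ be the equilibria before and after the change. Put
\[
z=s'-s,\qquad \bar J=\int_0^1J(s+tz)\,dt .
\]
The policies shift $H$ by a constant vector, and both equilibria are interior. If $\alpha$ rises by $\delta$, then $\bar Jz=(0,\dots,0,-\delta)^\top$. If $\beta_j$ rises by $\delta$, then $\bar Jz$ is $\delta$ times the $j$th unit vector.

Inequality \eqref{pd} is preserved by averaging, so $\bar J$ has positive principal minors. Its off-diagonal entries have the form \eqref{offdiag}, with $\ell_k,r_k,L_g,R_g$ replaced by their averages, which are positive. Under the hypotheses of Proposition \ref{band}(i), these averages satisfy \eqref{key}, because that inequality is linear and holds on all of $S$. The proofs of Proposition \ref{band}(i) and Proposition \ref{equal}(i) use no other property of the matrix. They therefore apply to $\bar J$ and $z$.
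\end{proof}

\section*{References}
\begin{description}
\item Adriani, F. and S. Sonderegger. 2019. ``A Theory of Esteem Based Peer Pressure.'' {\it Games and Economic Behavior}, 115: 314--335.
\item B\'enabou, R. and J. Tirole. 2006. ``Incentives and Prosocial Behavior.'' {\it American Economic Review}, 96: 1652--1678.
\item B\'enabou, R. and J. Tirole. 2011. ``Laws and Norms.'' NBER Working Paper No. 17579.
\item Cho, I.-K. and D. M. Kreps. 1987. ``Signaling Games and Stable Equilibria.'' {\it Quarterly Journal of Economics}, 102: 179--221.
\item Damiano, E., H. Li and W. Suen. 2010. ``First in Village or Second in Rome?'' {\it International Economic Review}, 51: 263--288.
\item Dupuis, P. and A. Nagurney. 1993. ``Dynamical Systems and Variational Inequalities.'' {\it Annals of Operations Research}, 44: 9--42.
\item Frank, R. H. 1985. {\it Choosing the Right Pond}. Oxford University Press.
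\item Gola, P. 2022. ``On the Importance of Social Status for Occupational Sorting.'' Working paper.
\item Hamada, T. 2020. ``Implications of the Tradeoff between Inside and Outside Social Status in Group Choice.'' arXiv:2008.10145.
\item Hicks, J. R. 1939. {\it Value and Capital}. Clarendon Press.
\item Hofbauer, J. and W. H. Sandholm. 2009. ``Stable Games and Their Dynamics.'' {\it Journal of Economic Theory}, 144: 1665--1693.
\item Jewitt, I. 2004. ``Notes on the Shape of Distributions.'' Mimeo, Oxford University.
\item Rayo, L. 2013. ``Monopolistic Signal Provision.'' {\it B.E. Journal of Theoretical Economics}, 13: 27--58.
\item Rosen, J. B. 1965. ``Existence and Uniqueness of Equilibrium Points for Concave $N$-Person Games.'' {\it Econometrica}, 33: 520--534.
\item Sanesi, B., E. Bilancini and L. Boncinelli. 2026. ``Segregation, Poverty Stigma, and Redistribution in a Status Signaling Model.'' {\it Journal of Economic Behavior and Organization}, 246: 107553.
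\item Whitmeyer, M. 2026. ``Labels.'' arXiv:2606.26064.
\end{description}

\end{document}
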